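# Proportional Clustering as a Comparison of Nested Fits

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that profiles follow a Gaussian linear model with a common full rank design, and that each cluster has a conjugate $g$-prior whose three hyperparameters are proportional to its size. Smith, Anderson and Liverani showed that the log Bayes factor between keeping two clusters apart and combining them is then, up to constants determined by their sizes, a measure of their separation. We give a proof of a few lines. Proportional scaling makes the score of a cluster the minimum of a loss that adds over its profiles. The theorem then says that one shared parameter cannot fit better than two separate ones, and equality holds exactly when the two clusters have the same estimated mean and variance. We also give a short proof of the accompanying necessity theorem, extended to unequal sizes, for clusters with at least one residual degree of freedom.

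*Keywords:* Bayes factors, clustering, $g$-priors, likelihood ratios, separation measures.

## 1. Introduction

Conjugate priors give every cluster a closed form marginal likelihood, which is what makes Bayesian clustering of many thousands of profiles practical; see Heard et al. (2006). The resulting Bayes factor need not, however, favour the combination of clusters that resemble each other. Smith, Anderson and Liverani exhibited this failure for Gaussian profiles with $g$-priors, and proved that it disappears when the hyperparameters are proportional to cluster size. We refer to their manuscript *Clustering with Proportional Scaling* as SAL. All our numbering and comments concern that text, a version of which was published as Smith et al. (2008).

Their proof, the only one known to us, is computed in coordinates. It expands the score of the combined cluster in the two estimated profiles, reduces the expansion to three coefficients and an angle, and reparametrises by relative distances and sums of squares. It then bounds two components by separate arguments. In this paper we show that all these steps can be omitted. Our proof never expresses the statistics of the combined cluster through those of its parts, and it makes a single comparison: the minimum of a sum is at least the sum of the minima.

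In section 2 we derive the Bayes factor. In section 3 we state the results, of which the principal ones are Theorem 2 and Corollary 2. In section 4 we interpret the separation measure as a likelihood ratio statistic and note two extensions. The proofs are in Appendix A, where the main argument, A.2 and A.3, relies only on section 2.

The ingredients are familiar. Comparing shared with separate means and variances is the likelihood ratio method of Neyman and Pearson (1931). The superadditivity of a minimised additive loss is routine in changepoint analysis (Maidstone et al., 2017, section 2.2). Treating a prior as extra observations goes back at least to Theil and Goldberger (1961). In clustering, the closest work is that of Telgarsky and Dasgupta (2012), who write merge costs as differences of minimised losses and as log likelihood ratios, and who smooth degenerate clusters by a fixed adjustment to their statistics. Noble and Rajkowski (2019, Proposition 6) prove a related inequality for unpenalised covariances using concavity. Our contribution is to recognise that the exact Bayes factor of the proportional model has this nested form. None of these results is assumed below.

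## 2. The Bayes Factor for Two Clusters

### 2.1. Conjugate analysis of one cluster

Let $B$ be a known $r\times p$ matrix of rank $p\ge1$. Given $(\beta,\sigma^2)$, the $n_c\ge1$ profiles $y_i\in\mathbb R^r$ of a cluster $c$ are independent $N(B\beta,\sigma^2I)$. The prior on $\sigma^2$ is inverse gamma with shape $a_c$ and scale $b_c$. Given $\sigma^2$, the vector $\beta$ has the $g$-prior $N(0,\sigma^2(g_cB'B)^{-1})$ (Zellner, 1986). As in SAL, the numbers $a_c,b_c,g_c$ are positive and depend on $c$ only through $n_c$. Write

$$Q_c(\beta)=2b_c+g_c\|B\beta\|^2+\sum_{i\in c}\|y_i-B\beta\|^2,\qquad S_c=\min_\beta Q_c(\beta)>0,\qquad N_c=2a_c+rn_c .$$

The product of prior and likelihood is a constant multiple of $(\sigma^2)^{-(N_c+p)/2-1}\exp\{-Q_c(\beta)/(2\sigma^2)\}$. Integrating over $\beta$ and then $\sigma^2$ gives the marginal likelihood

$$L_c=K_c\,S_c^{-N_c/2},$$

where $K_c$ depends on the data only through $n_c$.

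Let $\widehat\beta_c$ and $\widehat\sigma_c^2$ be the maximum likelihood estimates, so that

$$\sum_{i\in c}\|y_i-B\beta\|^2=rn_c\widehat\sigma_c^2+n_c\|B(\beta-\widehat\beta_c)\|^2 .$$

Put $h_c=g_c/(n_c+g_c)$ and $s_c=S_c/n_c$. Completing the square shows that $Q_c$ has a unique minimiser $m_c$, and that

$$m_c=(1-h_c)\widehat\beta_c,\qquad s_c=2b_c/n_c+r\widehat\sigma_c^2+h_c\|B\widehat\beta_c\|^2. \tag{1}$$

### 2.2. Separate and combined clusters

Let $c_1$ and $c_2$ be disjoint clusters. We use the subscripts $1$, $2$ and $12$ for $c_1$, $c_2$ and their union. If separate clusters have independent parameters, the log Bayes factor for keeping them apart is

$$\log\frac{L_1L_2}{L_{12}}=\frac{N_{12}}{2}\,\Phi+\log\frac{K_1K_2}{K_{12}},$$

where

$$\Phi=\log S_{12}-\rho_1\log S_1-\rho_2\log S_2,\qquad \rho_j=N_j/N_{12}. \tag{2}$$

For given sizes and prior odds, the clusters are therefore kept apart when $\Phi$ exceeds a fixed threshold.

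This is the function $\Phi$ of SAL, section 2.3, in whose notation $S_j=2b_j+\gamma_s^{(j)}$ and $S_{12}=2\overline b+\gamma_t$. (Their displayed matrix $C_{12}$ has a misprinted sign. The coefficient $\lambda_{12}^0$ used in their proofs agrees with (2).)

## 3. Proportional Models and Separation

We say that two clusters *match* if $\widehat\beta_1=\widehat\beta_2$ and $\widehat\sigma_1^2=\widehat\sigma_2^2$. A measure of separation should give the same value to all matching pairs of given sizes.

DEFINITION 1. *The function $\Phi$ is* homogeneous *at $(n_1,n_2)$ if it is constant over all matching pairs of clusters of these sizes.*

THEOREM 1. *The function $\Phi$ is homogeneous at $(n_1,n_2)$ if*

$$a_{12}=a_1+a_2,\qquad \frac{b_1}{n_1}=\frac{b_2}{n_2}=\frac{b_{12}}{n_{12}},\qquad \frac{g_1}{n_1}=\frac{g_2}{n_2}=\frac{g_{12}}{n_{12}}. \tag{3}$$

*When $rn_1>p$ and $rn_2>p$, these conditions are also necessary.*

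The proof is in Appendix A.1. For $n_1=n_2$ the conditions read $a_{12}=2a_1$, $b_{12}=2b_1$ and $g_{12}=2g_1$, which is Theorem 1 of SAL.

The requirement $rn_j>p$ is implicit in their proof, which varies the residual sum of squares independently of the fitted profile. It cannot be dropped. Take $r=p=n_1=n_2=1$, $B=1$, $(a_1,b_1,g_1)=(1,1,1)$ and $(a_{12},b_{12},g_{12})=(2,4/3,1)$. Then (3) fails, yet $\Phi=\log(4/3)$ whenever $y_1=y_2$.

COROLLARY 1. *The* proportional model, *in which $(a_c,b_c,g_c)=n_c(\breve a,\breve b,\breve g)$ for positive constants $\breve a,\breve b,\breve g$, is homogeneous at all sizes. If $r>p$, it is the only setting of the hyperparameters with this property.*

In the proportional model $\rho_j=n_j/n_{12}$. We can now state the main theorem, which is Theorem 2 of SAL, and the separation property that accompanies it. Neither needs the condition $rn_j>p$.

THEOREM 2. *In the proportional model, for all cluster sizes and all data,*

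$$\Phi\ \ge\ I(\rho)=-\rho_1\log\rho_1-\rho_2\log\rho_2 .$$

COROLLARY 2. *In the proportional model, $\Delta=\Phi-I(\rho)$ is a separation measure in the following sense.*

*(a) $\Delta\ge0$, with equality if and only if the two clusters match.*

*(b) $\Delta$ is unchanged when the two clusters are interchanged.*

These are proved in Appendices A.2 and A.3. Corollary 2 corrects two slips in the printed statement of SAL.

First, their definition of $\Delta$ also subtracts the selection threshold $\kappa'$. This term depends on the prior odds and must be omitted for the minimum to be zero.

Second, they express the case of equality through the vectors $(n_c^{-1}\widehat\beta_c,\widehat\sigma_c^2,n_c)$. This agrees with our condition when $n_1=n_2$, but is incorrect for unequal sizes. For instance, if all the profiles are copies of one vector, then (1) gives $s_1=s_2=s_{12}$, so that $\Delta=0$ whatever the sizes.

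## 4. Separation as a Likelihood Ratio

### 4.1. Padded profiles

The loss used in Appendix A.2 has a simple origin. In the proportional model every profile brings the same share of the prior into its cluster, and this share can be written as extra coordinates. Set

$$y_i^*=\begin{pmatrix}y_i\\ 0_r\\ (2\breve b)^{1/2}\end{pmatrix},\qquad B^*=\begin{pmatrix}B\\ \breve g^{1/2}B\\ 0_p'\end{pmatrix}.$$

Then $Q_c(\beta)=\sum_{i\in c}\|y_i^*-B^*\beta\|^2$, so $S_c$ is an ordinary residual sum of squares. Maximising the Gaussian likelihood of the padded profiles shows that $(2r+1)n_{12}\Delta$ is the classical statistic $-2\log\Lambda$ for the hypothesis that two samples share both their regression coefficients and their variance. Theorem 2 is the statement that $\Lambda\le1$. This is an algebraic identity, and implies nothing about the sampling distribution of $\Delta$.

### 4.2. The two components

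In their section 7, SAL study a decomposition $\Delta=\Delta^{(1)}+\Delta^{(2)}$. In our notation its terms are

$$\Delta^{(1)}=\log\frac{S_{12}}{S_1+S_2},\qquad \Delta^{(2)}=\log\frac{S_1+S_2}{n_{12}}-\sum_{j=1,2}\rho_j\log s_j .$$

It arises from imposing the hypothesis in two stages. The term $\Delta^{(2)}$ is the cost of requiring a common variance for the padded profiles, and $\Delta^{(1)}$ is the further cost of requiring common coefficients. Both are therefore nonnegative by nesting, although the proof of Theorem 2 has no need of the intermediate stage.

### 4.3. Several clusters and other prior covariances

Since the argument uses no coordinates, it is tied neither to pairs of clusters nor to $g$-priors.

COROLLARY 3. *Let $a_c=\breve an_c$ and $b_c=\breve bn_c$, and give $\beta$ the prior $N(0,\sigma^2(n_cW)^{-1})$ for a fixed positive definite matrix $W$. Define $Q_c$ and $S_c$ with $n_c\beta'W\beta$ in place of $g_c\|B\beta\|^2$. If $c$ is the disjoint union of $c_1,\dots,c_k$ and $\rho_j=n_j/n_c$, then*

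$$\log S_c-\sum_{j=1}^k\rho_j\log S_j\ \ge\ -\sum_{j=1}^k\rho_j\log\rho_j ,$$

*with equality if and only if all $k$ clusters match.*

The small changes needed in the proof are given in Appendix A.4.

## 5. Conclusions

Under proportional scaling, combining two clusters adds their prior information as well as their data. The part of the Bayes factor that depends on the observations then compares two nested fits of one loss. Its lower bound and its case of equality both follow from this observation. Theorem 1 shows that, among $g$-priors with $r>p$, no other dependence on size treats all matching clusters alike. These statements concern clusters of given sizes. Comparisons across different sizes also involve the constants $K_c$ and the prior on partitions.

## Appendix A

### A.1. Proof of Theorem 1 and Corollary 1

If two clusters match, with common estimates $(\widehat\beta,\widehat\sigma^2)$, then their union has the same estimates, because sums of squares add. Put

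$$x=r\widehat\sigma^2,\qquad w=\|B\widehat\beta\|^2,\qquad e_c=2b_c/n_c+h_cw .$$

By (1) and (2), up to a constant determined by the sizes,

$$\Phi=\log(x+e_{12})-\rho_1\log(x+e_1)-\rho_2\log(x+e_2).$$

Conditions (3) say precisely that $\rho_1+\rho_2=1$ and that $e_1=e_2=e_{12}$ for every $w\ge 0$. They therefore make $\Phi$ constant.

Conversely, suppose that $rn_j>p$ for $j=1,2$. Each cluster then has a nonzero residual space, so every pair $x,w\ge0$ occurs. If $\Phi$ is constant, differentiation in $x$ gives

$$\frac1{x+e_{12}}=\frac{\rho_1}{x+e_1}+\frac{\rho_2}{x+e_2}$$

for all $x>0$, and hence as an identity of rational functions. Since $\rho_1,\rho_2>0$, the right side has a pole at each of $-e_1$ and $-e_2$. Thus $e_1=e_2=e_{12}$ for every $w$, and then $\rho_1+\rho_2=1$. This is (3).

For Corollary 1, the proportional model plainly satisfies (3). When $r>p$, homogeneity at the sizes $(1,n)$ for $n=1,2,\dots$ gives proportionality by (3) and induction. $\square$

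### A.2. Proof of Theorem 2

For $\beta\in\mathbb R^p$ and $t>0$, let

$$F_c(\beta,t)=n_c(\log t-1)+\frac{Q_c(\beta)}{t}.$$

In the proportional model $Q_c(\beta)=\sum_{i\in c}\{2\breve b+\breve g\|B\beta\|^2+\|y_i-B\beta\|^2\}$, so $F_{12}=F_1+F_2$.

For each $t$, the function $F_c$ is least only at $\beta=m_c$, where its derivative in $t$ is $n_c(t-s_c)/t^2$. Hence

$$\min F_c=n_c\log s_c,\quad\text{attained only at }(m_c,s_c). \tag{4}$$

Substituting $S_c=n_cs_c$ and $\rho_j=n_j/n_{12}$ in (2), we obtain

$$\begin{aligned}n_{12}\{\Phi-I(\rho)\}&=n_{12}\log s_{12}-n_1\log s_1-n_2\log s_2\\&=\min(F_1+F_2)-\min F_1-\min F_2\ \ge\ 0.\qquad\square\end{aligned} \tag{5}$$

### A.3. Proof of Corollary 2

Equality holds in (5) exactly when $F_1$ and $F_2$ have a common minimiser. By (4) this means that $(m_1,s_1)=(m_2,s_2)$. In the proportional model $b_c/n_c=\breve b$ and $h_c=\breve g/(1+\breve g)<1$ are the same for both clusters. So by (1), $m_1=m_2$ is equivalent to $\widehat\beta_1=\widehat\beta_2$, and given this, $s_1=s_2$ is equivalent to $\widehat\sigma_1^2=\widehat\sigma_2^2$. This proves (a). Part (b) holds because (5) is symmetric in the two clusters. $\square$

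### A.4. Proof of Corollary 3

The function $Q_c$ is still a strictly convex quadratic that adds over profiles. Hence (4) holds, and so does (5) with $k$ summands. Equality occurs exactly when all the pairs $(m_j,s_j)$ coincide. In place of (1) we have

$$m_j=(W+B'B)^{-1}B'B\,\widehat\beta_j,\qquad s_j=2\breve b+r\widehat\sigma_j^2+m_j'Wm_j+\|B(m_j-\widehat\beta_j)\|^2 .$$

This map from $(\widehat\beta_j,\widehat\sigma_j^2)$ to $(m_j,s_j)$ is injective and does not involve $n_j$, which gives the stated condition. $\square$

## References

Heard, N. A., C. C. Holmes, and D. A. Stephens (2006). A quantitative study of gene regulation involved in the immune response of Anopheline mosquitoes: an application of Bayesian hierarchical clustering of curves. *J. Amer. Statist. Assoc. 101*, 18–29.

Maidstone, R., T. Hocking, G. Rigaill, and P. Fearnhead (2017). On optimal multiple changepoint algorithms for large data. *Statistics and Computing 27*, 519–533. arXiv:1409.1842.

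Neyman, J. and E. S. Pearson (1931). On the problem of $k$ samples. *Bull. Acad. Polon. Sci. Lett. A*, 460–481.

Noble, J. and Ł. Rajkowski (2019). A score function for Bayesian cluster analysis. arXiv:1905.10209.

Smith, J. Q., P. E. Anderson, and S. Liverani. Clustering with Proportional Scaling. Manuscript, University of Warwick.

Smith, J. Q., P. E. Anderson, and S. Liverani (2008). Separation measures and the geometry of Bayes factor selection for classification. *J. Royal Statist. Soc.: Series B 70*, 957–980.

Telgarsky, M. and S. Dasgupta (2012). Agglomerative Bregman clustering. In *Proceedings of the 29th International Conference on Machine Learning*. arXiv:1206.6446.

Theil, H. and A. S. Goldberger (1961). On pure and mixed statistical estimation in economics. *International Economic Review 2*, 65–78.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In P. K. Goel and A. Zellner (Eds.), *Bayesian Inference and Decision Techniques: Essays in Honor of Bruno de Finetti*, pp. 233–243. Elsevier.
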